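\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,enumerate,geometry}
\usepackage[round]{natbib}

\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tips}{\tilde\varepsilon}
\newcommand{\rad}{\operatorname{rad}}
\newcommand{\marg}{\operatorname{marg}}
\newcommand{\dens}{\operatorname{dens}}
\newcommand{\err}{\operatorname{err}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{An elementary proof of the margin theorem for semimetrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of Gottlieb and
Kontorovich on classification in semimetric spaces: a compressed
nearest-neighbor rule satisfies a fast-rate margin bound, and this bound can be
optimized efficiently. The fast rate, valid for all sample compression schemes,
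follows from the AM--GM inequality and the addition formula for the sine, with
no concentration inequality. The optimization consists of repeatedly looking at
the closest pair of oppositely labeled points, and takes deterministic time
$O(n^3)$ in place of randomized time $O(n^{4.373})$. One coefficient of the
original bound, $2/3$, is false as printed. We prove the bound with coefficient
$1$, and show that no smaller value is possible.
\end{abstract}

\section{Introduction}

A semimetric is a distance function that is not required to obey the triangle
inequality. \citet{GK15}, henceforth GK, showed that margin-based
nearest-neighbor learning remains feasible for such distances, both
statistically and computationally.\footnote{Theorem numbers attributed to GK
refer to the arXiv paper of February 2015. The journal version is
\citet{GKN17}.} In this paper we reprove their result from first principles.

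\paragraph{Background and motivation.}
Suppose that deleting $k$ points from a sample of size $n$ leaves the two
classes at distance at least $\gamma$. A $\gamma$-net of the remaining points
has size at most $d=(2\rad/\gamma)^{\dens}$, where $\rad$ is the radius and
$\dens$ the density dimension. The main theorem of GK (their Theorem~13) bounds
the error of the resulting nearest-neighbor rule, with probability $1-\delta$,
by
\begin{equation}\label{eq:old}
\tips+c\,\ell+\sqrt{\tfrac92\,\tips(1-\tips)\,\ell},
\qquad
\tips=\frac{k}{n-d},\quad
\ell=\frac1{n-d}\log\frac{n^{d+2}}{\delta},
\end{equation}
with $c=2/3$, and asserts that the best $(k,\gamma)$ can be found efficiently.

The theorem has two halves. The statistical half is a bound of the form
\eqref{eq:old} for general compression schemes (their Theorem~11), and rests on
an empirical Bernstein inequality quoted from \citet{DH08}. The algorithmic half
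(their Theorem~9) minimizes the bound exactly in randomized time
$O(n^{4.373})$, and within a factor of $2$ in time $O(n^2\log n)$. The exact
algorithm builds a graph for each of $O(n^2)$ candidate margins, applies
K\"onig's theorem, and calls the algebraic matching algorithm of \citet{MS04},
which in turn calls fast matrix multiplication.

\paragraph{Main results.}
We prove both halves without these tools. No result from the literature is
assumed.

For the statistical half (Theorem~\ref{thm:fast}), we measure the gap between
the true error $p$ and the empirical error $q$ by the angle
$\theta=\arcsin\sqrt p-\arcsin\sqrt q$. By AM--GM, the probability of observing
$q$ on $m$ points is at most $\cos^{2m}\theta$. The addition formula for the
sine then yields the three terms of \eqref{eq:old}, empirical variance included.
There is no tail to estimate and no inequality to invert.

For the algorithmic half (Theorem~\ref{thm:alg}), we run a single exchange
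procedure on sub-samples and keep the best one seen. The closest pairs met along
the way certify that it is optimal. This takes deterministic time $O(n^3)$.
Neither this algorithm nor the $O(n^2\log n)$ approximation needs to know the
density dimension.

The two halves combine into the margin theorem (Theorem~\ref{thm:main}). It
gives \eqref{eq:old} with $9/2$ improved to $4$, and with $c=1$. The change in
$c$ is unavoidable, because Theorems~11 and~13 of GK are false for every $c<1$
(Theorem~\ref{thm:lb}). Whenever $\tips\ge8\ell$, our bound implies the printed
one. The NP-hardness result and the sample complexity lower bound of GK are
separate statements, which we do not revisit.

\paragraph{Related work.}
The union bound over compression sets is due to \citet{LW86} and \citet{GHS05}.
Numerically sharper but implicit bounds come from inverting the binomial tail
\citep{L05,LMS05} or the relative entropy; see \citet{BZG25}. The usual way to
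make these explicit combines Chernoff's bound with a refined Pinsker inequality
and then solves a quadratic, which gives the coefficient $2$ on $\ell$.
\citet{HK21} remove the factor $\log n$ for the special class of stable schemes.
Our estimate \eqref{eq:amgm} has classical ingredients. Its first step is that
of the method of types \citep[Chapter~11]{CT06}, and its second is the standard
comparison of relative entropy with the affinity of \citet{B43}. Binomial
deviations were measured on the square-root scale by \citet{O58}.

The reduction of margin enforcement to vertex cover is from \citet{GKK14}, and
compression to a net is from \citet{GKN14}. \citet{KSU18} avoid vertex cover by
relabeling a net, but work in metric spaces and lose a constant factor. Our
exchange procedure is the augmenting path method for bottleneck assignment
\citep{DZ78}, described in terms of the points that are kept; we claim no new
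matching algorithm. The halving argument in Lemma~\ref{lem:pack}, the
observation in Lemma~\ref{lem:net}, and the greedy deletion in
Lemma~\ref{lem:delete}(b) all appear in GK, and are included with proofs.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Semimetric spaces.}
A semimetric on $\X$ is a symmetric function $\rho:\X^2\to[0,\infty)$ that
vanishes exactly on the diagonal. Put $B_r(x)=\{y:\rho(x,y)<r\}$. The distance
between two finite sets is the least distance between their members, and is
$\infty$ if either set is empty. The radius of a finite set $A$ is
$\rad(A)=\min_{x\in A}\max_{y\in A}\rho(x,y)$. A set is \emph{$r$-separated} if
its members are at pairwise distance at least $r$, and an \emph{$r$-net} of $A$
is a maximal $r$-separated subset of $A$. By maximality, the open $r$-balls
about an $r$-net cover $A$.

\paragraph{Density constant.}
The density constant $\mu(A)$ \citep{GKr13} is the largest size of an
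$(r/2)$-separated subset of $A\cap B_r(x)$, over all $x\in A$ and $r>0$. We
write $\dens(A)=\log_2\mu(A)$ and
\[
D_A(\gamma)=\mu(A)^{\log_2(2\rad(A)/\gamma)}
=\left(\frac{2\rad(A)}{\gamma}\right)^{\dens(A)}.
\]

\paragraph{Learning model.}
The sample $S$ consists of $n$ independent examples from a distribution on
$\X\times\{-1,1\}$, and $\err(h)$ is the probability that $h$ mislabels a fresh
example. Repeated examples count as different members of $S$. We make the usual
measurability assumptions, and charge unit time for a distance evaluation or an
arithmetic operation. Logarithms without a subscript are natural.

\paragraph{Margin and separability.}
For $W\subseteq S$, with positive and negative parts $W_+$ and $W_-$, let
$\marg(W)=\rho(W_+,W_-)$. The nearest-neighbor rule $h_W$ labels $x$ positive
if $\rho(x,W_+)\le\rho(x,W_-)$, and negative otherwise. For $\gamma>0$, the
sample is \emph{$(k,\gamma)$-separable}, with \emph{witness} $W$, if
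$|S\setminus W|\le k$ and $\marg(W)\ge\gamma$. (GK require $\marg(W)>\gamma$.
Allowing equality admits more witnesses and ensures that the optimal $\gamma$
is attained.)

\paragraph{The bound.}
Fix $n$ and $0<\delta<1$. For real $d,\eps\ge0$, put $\tips=\eps n/(n-d)$, take
$\ell$ as in \eqref{eq:old}, and define
\begin{equation}\label{eq:Q}
Q(d,\eps)=\min\Bigl\{1,\ \tips+(1-\tips)\ell+2\sqrt{\tips(1-\tips)\ell}\Bigr\},
\end{equation}
with $Q=1$ if $d\ge n$ or $\tips>1$. As a function of $\tips\in[0,1]$, the
right-hand side is nonnegative, concave and maximal at $\tips=1$, hence
nondecreasing. It is also nondecreasing in $\ell$. Therefore
\begin{equation}\label{eq:shape}
Q\text{ is nondecreasing in both arguments, and }\ Q(d,2\eps)\le2Q(d,\eps).
\end{equation}

\section{Nets and the density constant}

We need two facts about nets: they are small, and they retain the labels of a
witness.

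\begin{lemma}\label{lem:pack}
If $A$ is finite and $0<\gamma\le\rad(A)$, then every $\gamma$-separated
$C\subseteq A$ has $|C|\le D_A(\gamma)$.
\end{lemma}

\begin{proof}
Work inside $A$, and write $\mu=\mu(A)$. A ball of radius $2\gamma$ contains at
most $\mu$ points of $C$. Any ball of radius $r$ is covered by at most $\mu$
balls of radius $r/2$, namely those about one of its $(r/2)$-nets. By
induction, a ball of radius $2^j\gamma$, $j\ge1$, contains at most $\mu^j$
points of $C$. For $j=\lfloor\log_2(2\rad(A)/\gamma)\rfloor\ge1$ we have
$2^j\gamma>\rad(A)$, so one such ball is all of $A$.
\end{proof}

\begin{lemma}\label{lem:net}
If $\marg(W)\ge\gamma$ and $C$ is a $\gamma$-net of $W$, then $h_C$ is correct
on $W$.
\end{lemma}

\begin{proof}
Each $x\in W$ is at distance less than $\gamma$ from $C$, and at distance at
least $\gamma$ from every oppositely labeled point of $C$.
\end{proof}

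\paragraph{Net extraction.}
To extend a $\gamma$-separated $C\subseteq W$ to a $\gamma$-net of $W$, scan
$W$ and add $x$ whenever $\rho(x,C)\ge\gamma$. If we maintain the values
$\rho(x,C)$ for all $x\in S$, this costs $O(n)$ for the scan and $O(n)$ for
each added point.

\section{Classification algorithms}

Let $\gamma_k$ be the largest margin attainable by deleting at most $k$ points
of $S$, and let $s=\min\{|S_+|,|S_-|\}$, so that $\gamma_s=\infty$. A
\emph{pair} $(x,y)$ will always consist of a positive point $x$ and a negative
point $y$, and its \emph{length} is $\rho(x,y)$. Thus the margin of a
sub-sample is the length of its shortest pair. Since $k$ deletions cannot touch
$k+1$ disjoint pairs,
\begin{equation}\label{eq:cert}
\text{if $S$ contains $k+1$ disjoint pairs of length at most $t$, then }
\gamma_k\le t.
\end{equation}

\begin{lemma}\label{lem:delete}
Sub-samples $W_0,\dots,W_s$ with $\marg(W_k)\ge\gamma_k$ can be computed
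deterministically
\begin{enumerate}[(a)]
\item in time $O(n^3)$, with $|S\setminus W_k|\le k$;
\item in time $O(n^2\log n)$, with $|S\setminus W_k|=2k$ and
$W_0\supseteq\dots\supseteq W_s$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a). Take $W_s$ to be the larger class. In rounds $k=0,\dots,s-1$ we
\emph{inspect} various sub-samples, which means finding a shortest pair in
each. Round $k$ begins with a set $M$ of $k$ disjoint pairs, all found in
earlier inspections. Let $W$ be $S$ without the positive points of $M$, and
repeat the following step.
\begin{quote}
Find a shortest pair $(x,y)$ of $W$, and record $\pi(y)=x$. If $y$ has a partner
in $M$, replace $y$ in $W$ by that partner. Otherwise stop.
\end{quote}
At all times $W$ omits one point from each pair of $M$ and nothing else. As
$k<s$, it does contain a pair. A negative point that leaves $W$ does not return
during the round, so after at most $k$ exchanges we stop at a point $y_1$ with
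no partner in $M$.

Now put $x_i=\pi(y_i)$ and, as long as $x_i$ has a partner in $M$, call that
partner $y_{i+1}$. Such an $x_i$ entered $W$ in exchange for $y_{i+1}$, so
$\pi(y_{i+1})$ was recorded in this round, strictly before $\pi(y_i)$. Hence
the chain has no repetitions, and ends at a positive point with no partner.
Replacing the pairs $(x_i,y_{i+1})$ of $M$ by the pairs $(x_i,y_i)$ gives $k+1$
disjoint pairs, and completes the round.

Let $W_k$ have the largest margin among all sets inspected in rounds
$0,\dots,k$. It omits at most $k$ points. Each of our $k+1$ pairs was shortest
in an inspected set, so has length at most $\marg(W_k)$. By \eqref{eq:cert},
$\marg(W_k)\ge\gamma_k$.

For the runtime, store for each negative point its nearest positive point in
$W$. This table takes $O(n^2)$ time to build at the start of a round. Positive
points only enter $W$ during the round, so each step takes $O(n)$ time. A round
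therefore costs $O(n^2)$.

(b). Put $W_0=S$, and obtain $W_{k+1}$ by deleting both points of a shortest
pair of $W_k$. One pass through the sorted list of pairs does this for all $k$.
For $k<s$, the pairs deleted from $W_0,\dots,W_k$ are disjoint and have lengths
$\marg(W_0)\le\dots\le\marg(W_k)$, so \eqref{eq:cert} applies. The set $W_s$
contains no pair.
\end{proof}

We can now carry out structural risk minimization. As in GK, the objective is a
function of the number of deletions and the margin:
\[
R(k,\gamma)=Q(D_S(\gamma),k/n).
\]
Call $(k,\gamma)$ \emph{feasible} if $S$ is $(k,\gamma)$-separable and
$0<\gamma\le\rad(S)$, and let $R^*$ be the least feasible value of
$R$.\footnote{The quantity $D_S(\gamma)$ is the compression size in Lemma~12 of
GK. For $\gamma>\rad(S)$ it need not bound the size of a net. We assume here
that $\rad(S)>0$, that is, that the sample points do not all coincide.}
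A \emph{solution} is a feasible $(k,\gamma)$ together with a $\gamma$-net $C$
of a witness. Its \emph{cost} is $Q(|C|,k/n)$, which is at most $R(k,\gamma)$
by Lemma~\ref{lem:pack}. Theorem~\ref{thm:main} will show that the cost bounds
$\err(h_C)$.

\begin{theorem}\label{thm:alg}
For a sample $S$ of size $n$ in a semimetric space:
\begin{enumerate}[(a)]
\item A solution of cost at most $R^*$ can be computed in deterministic time
$O(n^3)$. So can a minimizer $(k^*,\gamma^*)$ of $R$, given the value $\mu(S)$
that defines $R$.
\item A solution of cost at most $2R^*$ can be computed in deterministic time
$O(n^2\log n)$.
\end{enumerate}
In both cases, evaluating $h_C$ takes at most $(2\rad(S)/\gamma)^{\dens(S)}$
distance computations, where $\gamma$ is the margin parameter of the solution.
\end{theorem}

\begin{proof}
Take the sets $W_k$ from the corresponding part of Lemma~\ref{lem:delete}, and
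let $a=1$ in case (a) and $a=2$ in case (b). Put
$t_k=\min\{\marg(W_k),\rad(S)\}$. For each $k$ with $t_k>0$, extract a
$t_k$-net $C_k$ of $W_k$, giving a solution with parameters $(ak,t_k)$. Return
the cheapest of these.

Let $(k,\gamma)$ be feasible. We may assume $k\le s$, since lowering $k$ to $s$
preserves feasibility and does not increase $R$. Then $\gamma\le t_k$, and
\eqref{eq:shape} gives
\[
Q(|C_k|,ak/n)\le R(ak,t_k)\le a\,R(k,\gamma).
\]
This proves both cost bounds. For $a=1$ it also shows that some $(k,t_k)$
minimizes $R$.

In case (a), each net takes $O(n^2)$ time. In case (b), treat $k$ in decreasing
order. The sets $W_k$ then grow and the scales $t_k$ shrink, so each net
extends to the next, in total time $O(n^2)$. The evaluation time follows from
Lemma~\ref{lem:pack}.
\end{proof}

The proof uses only the properties \eqref{eq:shape} of $Q$. These hold, for the
same reason, for the expression \eqref{eq:old} truncated at $1$. Hence
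Theorem~\ref{thm:alg} also applies to the objective with GK's printed
constants.

\section{Generalization guarantees}

We first treat arbitrary compression schemes, then specialize to nets, and
finally show that the coefficient of $\ell$ cannot be lowered.

\subsection{General compression schemes}

Fix a rule that reconstructs a hypothesis from a finite sequence of labeled
examples. For a sequence $I$ of indices from $\{1,\dots,n\}$, let $h_I$ be the
hypothesis reconstructed from the corresponding examples of $S$.

\begin{theorem}\label{thm:fast}
For every distribution, every $n$ and every $0<\delta<1$, the following holds
with probability at least $1-\delta$, simultaneously for all $I$, $d$ and
$\eps$. If $I$ has length at most $d$ and $h_I$ mislabels at most $\eps n$
points of $S$, then $\err(h_I)\le Q(d,\eps)$.
\end{theorem}

\begin{proof}
By \eqref{eq:shape}, it suffices to treat $I$ of length exactly $d<n$. Fix such
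an $I$, a set of $m=n-d$ indices outside $I$, and an integer $0\le j<m$. Put
\[
p=\err(h_I),\qquad q=j/m,\qquad \theta=\arcsin\sqrt p-\arcsin\sqrt q .
\]
Condition on the examples indexed by $I$, which fixes $p$ and $\theta$. The
probability that $h_I$ mislabels exactly $j$ of the $m$ other examples is
$b(p)$, where $b(t)=\binom mj t^j(1-t)^{m-j}$. Since $b(q)\le1$, the weighted
AM--GM inequality $u^qv^{1-q}\le qu+(1-q)v$ gives
\begin{equation}\label{eq:amgm}
\begin{split}
b(p)\le\frac{b(p)}{b(q)}
&=\left[\Bigl(\sqrt{\tfrac pq}\,\Bigr)^{q}
\Bigl(\sqrt{\tfrac{1-p}{1-q}}\,\Bigr)^{1-q}\right]^{2m}\\
&\le\Bigl[\sqrt{pq}+\sqrt{(1-p)(1-q)}\,\Bigr]^{2m}
=\cos^{2m}\theta\le e^{-m\sin^2\theta}.
\end{split}
\end{equation}
(For $j=0$ we have directly $b(p)=(1-p)^m=\cos^{2m}\theta$.)

Call $(I,j)$ \emph{bad} if there are exactly $j$ such mistakes and
$\sin^2\theta>\ell$. By \eqref{eq:amgm}, this has probability at most
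$e^{-m\ell}=\delta/n^{d+2}$. There are $n$ values of $d$, and for each of them
$n^d$ sequences $I$ and at most $n$ values of $j$. So with probability at least
$1-\delta$, no $(I,j)$ is bad.

On this event, take any $I$, and let $j\le\eps n$ be the actual number of
mistakes on its $m$ other examples. If $j=m$, then $Q(d,\eps)=1$. Otherwise,
\[
\sqrt p=\sin(\arcsin\sqrt q+\theta)
=\sqrt q\,\cos\theta+\sqrt{1-q}\,\sin\theta
\le\sqrt q+\sqrt{(1-q)\ell}.
\]
Squaring gives $p\le Q(d,j/n)\le Q(d,\eps)$.
\end{proof}

\subsection{The margin bound}

The main theorem is now immediate.

\begin{theorem}\label{thm:main}
For every distribution on $\X\times\{-1,1\}$, every $n$ and every $0<\delta<1$,
the following holds with probability at least $1-\delta$, simultaneously for
all $k$ and $\gamma$. If $S$ is $(k,\gamma)$-separable with witness $W$, and
$C$ is any $\gamma$-net of $W$, then
\[
\err(h_C)\le Q(|C|,k/n)\le Q(D_A(\gamma),k/n)
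\]
for every $A$ with $W\subseteq A\subseteq S$ and $\gamma\le\rad(A)$. For $A=S$
the right-hand side is $R(k,\gamma)$, which can be minimized as in
Theorem~\ref{thm:alg}.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:net}, $h_C$ mislabels at most $k$ points of $S$.
Theorem~\ref{thm:fast}, applied to the nearest-neighbor rule, gives the first
inequality. Lemma~\ref{lem:pack} and \eqref{eq:shape} give the second.
\end{proof}

The choice $A=W$ gives the value of $d$ in Theorem~13 of GK. For this choice
the condition $\gamma\le\rad(W)$ is automatic if both labels occur in $W$,
because every point of $W$ is then at distance at least $\gamma$ from another.
The Appendix removes the condition in the degenerate one-label case. GK denote
the classifier by $h_{S'}$, where $S'$ is the witness, but both their proof and
their algorithm use the rule induced by a net of $S'$, as we do. The Appendix
also shows that the bound fails for the uncompressed rule.

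\subsection{Lower bound on the linear coefficient}

Term by term, $Q$ is at most the expression \eqref{eq:old} with $c=1$. If
$\tips\ge8\ell$, it is also at most that expression with $c=2/3$, since the
square-root terms then differ by
\[
\Bigl(\tfrac3{\sqrt2}-2\Bigr)\sqrt{\tips(1-\tips)\ell}
\ \ge\ (6-4\sqrt2)(1-\tips)\ell\ \ge\ \tfrac13(1-\tips)\ell .
\]
Without such a restriction, $c=1$ is optimal, even on the real line.

\begin{theorem}\label{thm:lb}
For every $0<c<1$, Theorems~\ref{thm:fast} and~\ref{thm:main} become false if
$Q$ is replaced by the expression \eqref{eq:old}.
\end{theorem}

\begin{proof}
Choose $p>0$ small enough that $c\log\frac1{1-p}<p$. Let
$\X=\{-1,0,1\}\subset\mathbb R$, with $0$ labeled positive and $\pm1$ negative.
Give the point $-1$ mass $p$, and each of the others mass $(1-p)/2$. Let
$n\ge3$ and $\delta=(1-p)^n/2$. With probability
$(1-p)^n(1-2^{1-n})>\delta$, the points occurring in $S$ are exactly $0$ and
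$1$. Then $S$ is $(0,\frac12)$-separable with witness $S$, the net is
$\{0,1\}$, and $D_S(\frac12)=4$. The nearest-neighbor rule mislabels $-1$, so
its error is $p$. But for $k=0$ and $d\le4$, the expression \eqref{eq:old}
equals $c\ell$, which tends to $c\log\frac1{1-p}<p$ as $n\to\infty$.
\end{proof}

Reading GK's logarithms in base $2$ does not help, as $2/(3\log2)<1$. The error
comes from the binomial inequality quoted in their proof, which fails in the
same way when no mistakes are observed.

\appendix
\section{Deferred remarks on the statement}

Neither remark is used in the proofs above.

\subsection*{Witnesses with a single label}

If only one label occurs in $W$, then $h_C$ is constant and can be specified
without any sample point. The union bound in Theorem~\ref{thm:fast} spends only
$\sum_{d<n}(n-d)\delta/n^2=(n+1)\delta/(2n)$, and its case $d=0$ covers
$h_\emptyset\equiv1$. Repeating that case for the constant $-1$ costs a further
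$\delta/n$, and the total is at most $\delta$ for $n\ge3$. On the resulting
event, every one-label witness satisfies $\err(h_C)\le Q(0,k/n)\le Q(d,k/n)$
for all $d\ge0$, with no condition on $\gamma$.

\subsection*{The witness must be compressed}

Let $\X=\{1,\dots,n\}\times\{-1,1\}$, with the uniform distribution and with the
second coordinate as the label. Call $(i,1)$ and $(i,-1)$ \emph{twins}. Twins
are at distance $1/(2n)$, all other oppositely labeled points are at distance
$1$, and $\rho((i,\sigma),(j,\sigma))=|i-j|/n$.

Here $\mu(\X)\le5$. Indeed, for $r\le1$ an $(r/2)$-separated subset of $B_r(x)$
consists of at most four points with the label of $x$, and possibly the twin of
$x$. For $r>1$ it has at most two points of each label. Hence
$D_A(\frac12)\le25$ for every sub-sample $A$.

Form $W$ by deleting from $S$ every negative example whose twin was sampled,
and let $k$ be the number of deletions. Then $\marg(W)\ge1$, and
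$\mathbb E[k/n]\to(1-e^{-1/2})/2$ as $n\to\infty$. The rule $h_W$ mislabels
every negative point whose twin was sampled, and every unsampled positive point
whose twin was sampled. Therefore
\[
\liminf_{n\to\infty}\mathbb E\bigl[\err(h_W)-k/n\bigr]
\ge\tfrac12\bigl(e^{-1/2}-e^{-1}\bigr)>0.1 .
\]
Also, $h_W$ never mislabels both of two twins, so $\err(h_W)-k/n<0$ when
$k>n/2$. If \eqref{eq:old} held for $h_W$ and all $k\le n/2$, with any fixed
$c$ and $\delta=0.01$, the expectation would be at most $0.01+o(1)$. So the
bound cannot hold for the rule induced by the whole witness.

\end{document}
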